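\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\multinom}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}

\title{The $m$-th longest runs of sequences with fixed letter counts:\\
a direct enumeration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A short proof is given of Kong's exact formulas for the $m$-th longest runs
in a uniformly random arrangement of $k$ types of letters, the number of
letters of each type being fixed. The runs may be ranked within each type or
across all types. Both formulas follow from one count of arrangements in
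which some long runs are selected, together with the classical
inclusion--exclusion formula for at most $m$ events. The proof covers all
alphabet sizes, all ranks and all nonnegative length bounds. It uses no
generating functions and no summation over the number of runs.
\end{abstract}

\section{Introduction}\label{S:intro}

A long stretch of equal letters is a familiar sign that a sequence is not
random. One mutation or reading error can cut such a stretch in two, so
it is useful to know the distributions of the second longest run, the third
longest run, and so on.

The exact theory of runs goes back at least to \citet{Mood1940} and is
surveyed by \citet{Balakrishnan2002}. For several letter types with fixed
counts, \citet{Morris1993} treated prescribed collections of run lengths,
\citet{Schuster1996} gave a recursion for the longest run, and
\citet{Kong2006} gave an explicit formula for its distribution.
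\citet{Kong2017} extended that formula to runs of every rank. His two main
results, Theorems~2 and~3 of that paper, correspond to ranking the runs
within each type and ranking them all together.

Kong's proof is a two-step method (see also \citealp{Kong2019}). It fixes the
number of runs of each type and counts their possible lengths with a
bivariate generating function. The types are then interleaved by a formula
from \citet{Kong2006}, and the numbers of runs are summed out by a binomial
identity. The second ranking needs one more generating function. A related
route is to substitute into the generating function of Smirnov words, which
are the words without equal neighbors \citep{Goulden1983,Freiberg2017}.
\citet{Taylor2014} handles the longest run in this way and by Laguerre
series. To reach Kong's formulas along this route one must establish the
Smirnov series, substitute series that track long runs, expand the resulting
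rational function, and extract and sum its coefficients.

In this paper the coefficients are counted directly. We select some of the
runs longer than $q$ and shorten each of them by $q$. This removes every
condition on lengths. What remains is that certain marked elements must
begin runs, and one inclusion--exclusion turns this condition into a product
of three free choices. These choices are the multinomial coefficient and two
of the binomial coefficients in Kong's formulas. The remaining factor,
$(-1)^{m+j}\binom{j-1}{m}$, is the classical weight for the occurrence of at
most $m$ events. Theorems~\ref{Th:N} and~\ref{Th:Q} below, which are Kong's
two results, differ only in whether this weight is applied to each type or
to the total.

The individual devices are old. Shortening selected parts is the usual way to
count compositions with bounded parts; for inclusion--exclusion of this kind
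on success runs see \citet{Dilworth2025}. Gluing equal neighbors is the usual
way to count Smirnov words
(\citealp{Gessel1989}; \citealp[Example~2.2.3]{Stanley2011};
\citealp{Eriksson2017}). The weight is in \citet[Chapter~IV]{Feller1968},
and \citet{Holst2015} and \citet{Takahashi2023} obtain run distributions for
independent trials from binomial moments. The contribution here is the proof
of Lemma~\ref{L:count}, where gluing is applied only at the marked elements
of the shortened sequence. This is why the terms appear in their final form.

Throughout, a run is a maximal stretch of equal letters. We fix $k\ge1$ and
positive integers $n_1,\dots,n_k$. An \emph{arrangement} of
$\bn=(n_1,\dots,n_k)$ is a sequence with $n_i$ elements of type $i$. Bold
letters are $k$-tuples, and we put $n=\sum_i n_i$, $p=\sum_i p_i$,
$j=\sum_i j_i$ and $\multinom{p}{\bp}=p!/(p_1!\cdots p_k!)$. A sum over $p_i$
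or $j_i$ is a $k$-fold sum, with one variable for each type. Counts become
probabilities on division by $\multinom{n}{\bn}$. For all integers $x$ and
$b$ we use
\begin{equation}\label{E:conv}
 \binom{x}{b}=\frac{x(x-1)\cdots(x-b+1)}{b!}\quad(b\ge0),
 \qquad
 \binom{x}{b}=0\quad(b<0).
\end{equation}
Thus Pascal's rule always holds, and $\binom{-1}{b}=(-1)^b$ for $b\ge0$.

Section~\ref{S:method} contains the count and the weight.
Sections~\ref{S:first} and~\ref{S:second} combine them for the two rankings.

\section{A marking method for long runs}\label{S:method}

Fix integers $q_1,\dots,q_k\ge0$. Call a run of type $i$ \emph{long} if its
length exceeds $q_i$, and let $X_i(w)$ be the number of long runs of type $i$
in an arrangement $w$ of $\bn$. For integers $j_1,\dots,j_k\ge0$ put
\[
 S(\bj)=\sum_w\prod_i\binom{X_i(w)}{j_i}.
\]
This is the number of ways to choose an arrangement and select $j_i$ of its
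long runs of type $i$, for every $i$.

\begin{lemma}\label{L:count}
With $a_i=n_i-q_ij_i$,
\begin{equation}\label{E:S}
 S(\bj)=\sum_{1\le p_i\le a_i}\multinom{p}{\bp}
 \prod_i(-1)^{a_i-p_i}\binom{a_i-1}{p_i-1}\binom{p_i}{a_i-j_i}.
\end{equation}
\end{lemma}

\begin{proof}
If some $a_i\le0$, there is no room for $j_i$ long runs of type $i$, and both
sides vanish. Otherwise, delete $q_i$ elements from each selected run of
type $i$, and mark the first element of what is left of the run. No run
disappears, so the step is reversible. Hence $S(\bj)$ counts the arrangements
of $\ba$ with $j_i$ marked elements of type $i$, each of which begins a run.

Now allow the marks on any $j_i$ elements of type $i$, and call a marked
element \emph{bad} if it has a left neighbor of its own type. By
inclusion--exclusion, $S(\bj)$ is the sum of $(-1)^{|G|}$ over all marked
arrangements together with a subset $G$ of their bad elements. Glue each
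element of $G$ to its left neighbor. We get a sequence of blocks, each of a
single type, in which \emph{every unmarked element is first in its block}.
Adjacent blocks may have the same type. Every such sequence arises exactly
once, since $G$ is recovered as the set of elements that are not first in
their blocks.

If there are $p_i$ blocks of type $i$, then $|G|=\sum_i(a_i-p_i)$. The
sequence of block types can be chosen in $\multinom{p}{\bp}$ ways. For each
type $i$, the block lengths can be chosen in $\binom{a_i-1}{p_i-1}$ ways, and
the $a_i-j_i$ unmarked elements in $\binom{p_i}{a_i-j_i}$ ways.
\end{proof}

For example, with $\bq=(2,1)$ and the selected runs underlined, the
shortening step is
\[
 \underline{1111}\;2\;1\;\underline{22}\;\underline{111}
 \quad\longmapsto\quad
 \dot{1}1\;2\;1\;\dot{2}\;\dot{1}.
\]

A nonzero term of Eq.~\eqref{E:S} has $j_i\le a_i\le n_i$, so all sums over
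$\bj$ below are finite. It also has $a_i-j_i\le p_i\le a_i$. For $q_i>0$ and
a given $p_i\in\{1,\dots,n_i\}$, these last two inequalities say that
\begin{equation}\label{E:range}
 \lceil (n_i-p_i)/(q_i+1)\rceil\le j_i\le\lfloor (n_i-p_i)/q_i\rfloor .
\end{equation}

The numbers $S(\bj)$ will be summed with the weights
\[
 c_m(j)=(-1)^{m+j}\binom{j-1}{m}.
\]
The first identity of the next lemma is the classical formula for at most
$m$ events. The second is otherwise needed only to simplify the case of a
zero length bound.

\begin{lemma}\label{L:weight}
For integers $m\ge0$ and $0\le p\le x$,
\begin{align}
 \sum_{j\ge0}c_m(j)\binom{x}{j}
 &=\begin{cases}1&\text{if $x\le m$,}\\0&\text{if $x>m$,}\end{cases}
 \label{E:atmost}\\
 \sum_{j\ge0}c_m(j)\binom{p}{x-j}
 &=(-1)^{m+x}\binom{x-p-1}{m-p}.
 \label{E:diff}
\end{align}
\end{lemma}

\begin{proof}
Apply the difference operator $f(x)\mapsto f(x)-f(x-1)$ to $\binom{x-1}{m}$
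a total of $p$ times. By Pascal's rule,
\[
 \sum_{s=0}^p(-1)^s\binom{p}{s}\binom{x-s-1}{m}=\binom{x-p-1}{m-p}.
\]
Putting $j=x-s$ gives Eq.~\eqref{E:diff}. Its case $p=x$ is
Eq.~\eqref{E:atmost}.
\end{proof}

\section{The first ranking: each letter type taken separately}\label{S:first}

Let $l^{(i)}_0\ge l^{(i)}_1\ge\cdots$ be the lengths of the runs of type $i$,
followed by zeros. Thus $l^{(i)}_m$ is the $(m+1)$-th largest of them. Let
$N(\bn;\bq;\bm)$ count the arrangements with $l^{(i)}_{m_i}\le q_i$ for all
$i$, or equivalently with $X_i\le m_i$ for all $i$. Take $x=X_i(w)$ and
$m=m_i$ in Eq.~\eqref{E:atmost}, multiply over $i$, and sum over $w$:
\begin{equation}\label{E:NS}
 N(\bn;\bq;\bm)=\sum_{j_i\ge0}S(\bj)\prod_i c_{m_i}(j_i).
\end{equation}
Written out, this is Theorem~2 of \citet{Kong2017}.

\begin{theorem}\label{Th:N}
For all integers $n_i\ge1$, $q_i\ge0$ and $m_i\ge0$, with the
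convention~\eqref{E:conv},
\[
 N(\bn;\bq;\bm)=\sum_{p_i=1}^{n_i}(-1)^p\multinom{p}{\bp}
 \prod_i H_{m_i}(n_i,q_i,p_i).
\]
Here, with the index $i$ suppressed,
\begin{equation}\label{E:H}
 H_m(n,q,p)=
 \sum_{j=\lceil (n-p)/(q+1)\rceil}^{\lfloor (n-p)/q\rfloor}
 (-1)^{n+m+qj+j}\binom{j-1}{m}\binom{n-qj-1}{p-1}\binom{p}{n-qj-j}
\end{equation}
for $q>0$, and
\begin{equation}\label{E:H0}
 H_m(n,0,p)=(-1)^m\binom{n-1}{p-1}\binom{n-p-1}{m-p}.
\end{equation}
\end{theorem}

\begin{proof}
Insert Eq.~\eqref{E:S} in Eq.~\eqref{E:NS}, fix $\bp$, and take out the factor
$(-1)^p\multinom{p}{\bp}$. What remains is a product of $k$ sums, one over
each $j_i$. If $q_i>0$, the $i$-th sum has the range~\eqref{E:range} and is
Eq.~\eqref{E:H} term by term. If $q_i=0$, it is
\[
 (-1)^{n_i}\binom{n_i-1}{p_i-1}\sum_{t\ge0}c_{m_i}(t)\binom{p_i}{n_i-t},
\]
and Eq.~\eqref{E:diff} gives Eq.~\eqref{E:H0}.
\end{proof}

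Kong states the case $q=0$ in two parts. For $n\le m$ he has
Eq.~\eqref{E:H0}, and for $n>m$ he subtracts
$\binom{n-1}{p-1}\binom{n-p-1}{n-1}$ from it. The difference is one of
convention. The extra term vanishes unless $p=n$, and at $p=n>m$ his
expression is $(-1)^m\binom{-1}{m-n}-(-1)^{n-1}$. This equals our value $0$
when $\binom{-1}{m-n}$ is read by symmetry as $\binom{-1}{n-m-1}$. Under
Eq.~\eqref{E:conv} the extra term must be omitted, and one formula covers
both parts.

\section{The second ranking: all letter types taken together}\label{S:second}

Let $l_0\ge l_1\ge\cdots$ be the lengths of all the runs, followed by zeros,
and let $Q(\bn;q;m)$ count the arrangements with $l_m\le q$. Take
$q_1=\dots=q_k=q$. The condition is then $X\le m$, where
$X=X_1+\dots+X_k$. Sorting selections of $t$ long runs by their types shows
that $\sum_w\binom{X(w)}{t}$ is the sum of $S(\bj)$ over all $\bj$ with
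$j_1+\dots+j_k=t$. So Eq.~\eqref{E:atmost}, summed over $w$ with $x=X(w)$,
gives
\begin{equation}\label{E:QS}
 Q(\bn;q;m)=\sum_{j_i\ge0}S(\bj)\,c_m(j_1+\dots+j_k).
\end{equation}
Written out, this is Theorem~3 of \citet{Kong2017}.

\begin{theorem}\label{Th:Q}
Let $n_i\ge1$ and $m\ge0$ be integers, and use the
convention~\eqref{E:conv}. For every integer $q>0$,
\begin{multline}\label{E:Q}
 Q(\bn;q;m)=(-1)^{n+m}\sum_{p_i=1}^{n_i}(-1)^p\multinom{p}{\bp}\\
 \times
 \sum_{j_i=\lceil (n_i-p_i)/(q+1)\rceil}^{\lfloor (n_i-p_i)/q\rfloor}
 (-1)^{j(q+1)}\binom{j-1}{m}
 \prod_i\binom{n_i-qj_i-1}{p_i-1}\binom{p_i}{n_i-qj_i-j_i}.
\end{multline}
For $q=0$,
\begin{equation}\label{E:Q0}
 Q(\bn;0;m)=(-1)^m\sum_{p_i=1}^{n_i}(-1)^p\binom{n-p-1}{m-p}
 \multinom{p}{\bp}\prod_i\binom{n_i-1}{p_i-1},
\end{equation}
and this equals $\multinom{n}{\bn}$ when $m\ge n$.
\end{theorem}

\begin{proof}
Insert Eq.~\eqref{E:S} in Eq.~\eqref{E:QS}. For $q>0$, with the
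ranges~\eqref{E:range}, the result is Eq.~\eqref{E:Q} term by term. For $q=0$
we have $a_i=n_i$, and the factor
$(-1)^{n-p}\multinom{p}{\bp}\prod_i\binom{n_i-1}{p_i-1}$ is multiplied by
\[
 \sum_{j_i\ge0}c_m(j)\prod_i\binom{p_i}{n_i-j_i}
 =\sum_{t\ge0}c_m(t)\binom{p}{n-t}
 =(-1)^{m+n}\binom{n-p-1}{m-p},
\]
by Vandermonde's convolution and Eq.~\eqref{E:diff}. This gives
Eq.~\eqref{E:Q0}. Finally, no arrangement has more than $n$ runs, so all
arrangements are counted when $m\ge n$.
\end{proof}

Eqs.~\eqref{E:NS} and~\eqref{E:QS} account for two similarities that Kong
observed in his final formulas. The rank enters only through
$(-1)^m\binom{j-1}{m}$, and the two rankings differ only in where this factor
is placed, because $S(\bj)$ depends on neither the rank nor the ranking.
Rankings between the two extremes need no new count.

\begin{corollary}\label{C:groups}
Let $n_i\ge1$ and $q_i\ge0$ be integers. Partition the letter types into
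classes $B_1,\dots,B_g$, and let $m_1,\dots,m_g\ge0$ be integers. The number
of arrangements that have, for every $h$, at most $m_h$ long runs with types
in $B_h$ is
\[
 \sum_{j_i\ge0}S(\bj)\prod_{h=1}^g c_{m_h}\Bigl(\sum_{i\in B_h}j_i\Bigr).
\]
\end{corollary}

\begin{proof}
Take $x=\sum_{i\in B_h}X_i(w)$ and $m=m_h$ in Eq.~\eqref{E:atmost}, and sort
the selected runs by type. Then multiply over $h$ and sum over $w$.
\end{proof}

Table~\ref{T:example} illustrates the calculation for $\bn=(3,2)$ and $q=1$.
It gives $Q(\bn;1;0)=10-9-4+4=1$, which counts the single arrangement
$12121$. It also gives $Q(\bn;1;1)=10-4=6$, the four excluded arrangements
being $11122$, $11221$, $12211$ and $22111$.

\begin{table}[ht]
\centering
\caption{The nonzero counts $S(\bj)$ and their weights for $\bn=(3,2)$ and
$q=1$.}\label{T:example}
\medskip
\begin{tabular}{c|r|r|r}
\hline\hline
$\bj$ & $S(\bj)$ & $c_0(j)$ & $c_1(j)$\\
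\hline
$(0,0)$ & $10$ & $1$  & $1$\\
$(1,0)$ & $9$  & $-1$ & $0$\\
$(0,1)$ & $4$  & $-1$ & $0$\\
$(1,1)$ & $4$  & $1$  & $-1$\\
\hline
\end{tabular}
\end{table}

\end{document}
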